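# The Golden Ratio Is Optimal for Online Sweeps in the Freeze-Tag Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Freeze-Tag Problem (FTP), active robots travel at unit speed to wake sleeping robots, which then join the work. Recent bounds for the Euclidean plane rest on strategies for crowns and cones whose wake-up times contain the golden ratio $\phi$. These times are achieved by *online sweeps*, which scan the robots along one coordinate and attach each robot to an earlier one without looking at later ones. We ask whether $\phi$ is necessary.

The sideways travel of a sweep is a game on a segment, and we solve this game for deterministic online algorithms. With $k$ robots at an end of a unit segment, the optimal worst-case cost is exactly $1/(1-\phi^{-k})$. This is $1+\phi$ for one robot and $\phi$ for two. We also find the optimum for freely placed robots, and for trees of every out-degree $\Delta\ge2$. If the sweep may look ahead, the value for two robots drops to a number between $25/17$ and $8/5$. This slightly improves the known bounds for crowns and cones.

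## 1 Introduction

The Freeze-Tag Problem of Arkin et al. [2] asks how fast one active robot can wake a set of sleeping robots. A sleeping robot becomes active when an active robot reaches it, and active robots move at unit speed. A schedule is described by a *wake-up tree*, in which each sleeping robot has at most two children. The makespan is the weighted depth of this tree. Trees of bounded degree and small depth also model multicast in networks [9].

Bounds for the unit disc are assembled from bounds for two simpler regions. A *cone* of angle $\Theta$ is a sector of the unit disc. A *crown* of angle $\Theta$ and width $w$ consists of the points with polar coordinates $(\rho,\theta)\in[1-w,1]\times[0,\Theta]$. The known wake-up times of both regions contain $\phi=\frac{1+\sqrt5}{2}$. For instance, it appears in the running time of every planar algorithm of Alipour, Ahadi and Baghestani [1].

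These bounds have a common source. Order the sleeping robots by one coordinate: by angle in a crown, and by radius in a cone. We call a wake-up tree a *sweep* if every parent precedes its children in this order. An *online sweep* is a deterministic algorithm that builds such a tree and chooses the parent of each robot without seeing the later robots. Along a branch of a sweep, the ordering coordinate is traversed only once. What remains is the back-and-forth travel in the other coordinate, and this is where $\phi$ arises.

This paper asks whether the golden ratio comes from one convenient recursion or is forced on every sweep. We show that it is forced on every online sweep, and that it can be beaten by looking ahead.

### 1.1 Related Work

Bonichon, Casteigts, Gavoille and Hanusse [3, Proposition 8] wake a cone from its apex in time $1+\phi\Theta$, by splitting it recursively into unequal parts. Bonichon, Gavoille, Hanusse and Odak [5] proved corresponding bounds for crowns and used them to bound the wake-up ratio of the Euclidean disc by 4.62. Alipour et al. [1] extended one of the crown bounds to all angles and reported a ratio of 4.31. The constant $\phi$ also appears in the cone and crown bounds for Freeze-Tag with return [4]. We know of no earlier lower bound for sweeps, and of no earlier improvement of this constant.

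Hammar et al. [8] and Brunner and Wellman [6] study a different online problem, in which robots have release times and the measure is the competitive ratio. Building a binary tree by attaching each item of a sequence to an earlier item is also the rule for heapable sequences [7]. There the tree must satisfy an order constraint, and edges have no lengths.

### 1.2 Our Contribution

In Section 2 we determine the optimal cost of online sweeps on a segment. The algorithm is the splitting idea of [3], adapted to any out-degree. Our main contribution is the matching lower bound. It holds for all deterministic online algorithms, including those that do not divide the segment among the robots.

In Section 3 we beat $\phi$ by looking ahead. In Section 4 we transfer both results to the plane. Table 1 summarizes the bounds.

| Region and start | Previous bound | New bound, with look-ahead | Lower bound for online sweeps |
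|---|---|---|---|
| Unit segment, two robots at an end | $\phi$, implicit in [3] | $8/5$ | $\phi$ |
| Crown, two robots at an outer corner | $\Theta+\frac{\phi^4}{\phi^3+\Theta}w$ [5] | $\Theta+\frac{6.76}{4.2+\Theta}w$ | $\phi w$ |
| Crown, one robot at an inner corner | $\Theta+\big(1+\frac{\phi^4}{\phi^3+\Theta}\big)w$ [1, 5] | $\Theta+\big(1+\frac{6.76}{4.2+\Theta}\big)w$ | $(1+\phi)w$ |
| Cone with $\Theta\le\pi$, one robot at the apex | $1+\phi\Theta$ [3] | $1+\frac85\Theta$ | $1+2\phi\sin\frac\Theta2$ |

*Table 1: Worst-case bounds for sweeps (Theorems 1, 6, 7 and 8).*

For Euclidean crowns and cones, the online lower bounds match the previous bounds as $\Theta\to0$. We do not claim that they are tight at a fixed angle, nor do we claim a new wake-up ratio for the disc. The exact values with look-ahead or randomization remain open. So does the value for two-dimensional cross-sections, which occur in the algorithms of [1] for $\mathbb R^3$.

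## 2 Online Sweeps in $[0,1]$

Fix an integer $\Delta\ge2$; FTP is the case $\Delta=2$. Initially there are $k\ge1$ active robots in $[0,1]$, each of *depth* 0. The input is a sequence of *requests* $p_1,\dots,p_n\in[0,1]$, with repetitions allowed.

In step $i$, a sweep chooses an active robot, the *server*. If the server has position $x$ and depth $d$, it is replaced by $\Delta$ active robots at $p_i$, each of depth $d+|x-p_i|$. The *cost* is the largest depth that occurs. An online sweep chooses the server as a function of $n$ and $p_1,\dots,p_i$.

Let $\lambda$ be the positive root of $\lambda+\lambda^2+\dots+\lambda^\Delta=1$, and let $f=\lambda/(1-\lambda)$. Then $1/2<\lambda\le1/\phi$, and

$$f>1,\qquad 1-\lambda^\Delta=\frac1f,\qquad 1+\frac1f=\frac1\lambda. \tag{1}$$

For $\Delta=2$ we have $\lambda=1/\phi$ and $f=\phi$.

**Theorem 1.** *The optimal worst-case cost $V^*$ of a deterministic online sweep, over request sequences of all lengths, is as follows.*

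*(a) If the $k$ robots start at an end of $[0,1]$, then $V^*=\dfrac1{1-\lambda^k}$.*

*(b) If the algorithm chooses the $k$ starting positions, then $V^*=\dfrac{2f+1}{2k}$.*

*In both cases, every online sweep has worst-case cost at least $V^*-6/n$ on sequences of length $n$.*

We prove the upper bounds in Subsection 2.1 and the lower bounds in Subsection 2.2.

We first fix some notation. Given a target cost $V$, the *budget* of a robot is $V$ minus its depth. The *reach* of a robot at $x$ with budget $b\ge0$ is $[x-b,x+b]$. We write $|J|$ for the length of an interval $J$.

A robot *$g$-guards* $J=[u,v]$ if its reach contains

$$[\,u-g|J|,\ v+g|J|\,]. \tag{2}$$

If such a robot serves a request in $J$, the new robots have budget at least $g|J|$.

### 2.1 The Algorithm

**Lemma 2.** *Let $b>0$ and $c_i=(1-\lambda^i)b$. A robot whose reach contains $[-\lambda b,b]$ $f$-guards $[c_{i-1},c_i]$ for every $i\ge1$. Consequently, if $\Delta$ robots stand at a point of $J$ with budget at least $f|J|$, then $J$ can be cut into $\Delta$ intervals, each $f$-guarded by a different one of them.*

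*Proof.* We have $f(c_i-c_{i-1})=\lambda^ib$. The first claim follows from $c_i+\lambda^ib=b$ and $c_{i-1}-\lambda^ib\ge-\lambda b$.

For the second claim, scale and reflect so that $J=[0,1]$ and the robots stand in $[0,\frac12]$. Their reach contains $[\frac12-f,f]$. This contains $[-\lambda f,f]$, because $f-\lambda f=\lambda>\frac12$. Apply the first claim with $b=f$, for which $c_\Delta=1$ by (1). ∎

Take $V=V^*$. The algorithm keeps a partition of $[0,1]$ into intervals, each $f$-guarded by its own robot. A request is served by the guard of an interval containing it. That interval is then cut by Lemma 2. No budget becomes negative, so the cost is at most $V^*$.

It remains to give the first partition. In case (a), assume that the robots start at 0 and use Lemma 2 with $b=V^*$, for which $c_k=1$. In case (b), take $k$ equal intervals with a robot at each midpoint.

### 2.2 The Adversary

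Fix $0<V<V^*$. If some budget becomes nonpositive, the cost is already at least $V$. So we describe the adversary while all budgets are positive.

The adversary keeps its own partition of the segment and always requests one of the cut points. The difficulty is that the server may come from far away and pass other robots, which then lie on the wrong side of the next request. We give these robots a larger weight and keep later requests away from them. The extra distance traveled by the server pays for the extra weight.

#### Teams and weights

The adversary divides the active robots into *teams*. The $j\ge1$ members of a team have a common position $x$ and a common budget $b$. The *strength* of the team is

$$\sigma=(1-\lambda^j)\,b .$$

There are three kinds of teams. Each team has a *weight*, and two of the kinds also have an open interval called a *zone*.

- An **anchored** team has weight $\sigma$ and no zone.
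- A **loose** team has $j\le\Delta$ members. Its weight is $\sigma/\lambda$, and its zone is $(x-\sigma/f,\ x+\sigma/f)$.
- A **posted** team is a single initial robot of case (b). Put $z=V/(2f+1)$, so that $2kz<1$. The weight is $2z$. The zone is $(x'-z,x'+z)$, where $x'$ is the point of $[z,1-z]$ nearest to $x$.

The length of a zone is at most the weight of its team. For loose teams this follows from $2/f\le1+1/f=1/\lambda$.

When a member serves a request, it leaves its team. The team keeps its kind, or disappears if it is now empty. Its weight decreases, and its zone can only shrink.

#### Valid states

A *state* consists of:

- cut points $0=c_0<c_1<\dots<c_M=1$;
- a *pointer* $p=c_a$, where $1\le a\le M-1$;
- an assignment of each team to one of the *cells* $C_i=[c_{i-1},c_i]$.

The end of a cell nearer to the pointer is its *front end*, and the other is its *back end*. The state is *valid* if the following conditions hold.

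- **(I1)** Each cell has at most one anchored team, and that team stands at the back end.
- **(I2)** The zone of each loose or posted team is contained in its cell.
- **(I3)** The total weight assigned to each cell is less than its length.
- **(I4)** A team with more than $\Delta$ members is anchored and assigned to $C_1$.

By (I1) and (I2), every team stands in its own cell.

New cut points come from the following intermediate value argument, which is proved in Appendix A.

**Lemma 3.** *Let $[u,v]$ contain finitely many nonempty open intervals, called zones, each with a weight at least its length. Let $W$ be their total weight. Suppose that $\sigma,\sigma'\ge0$ and $\sigma+\sigma'+W<v-u$. Then some $c\in(u,v)$ lies in no zone and satisfies*

$$\sigma+W(c)<c-u,\qquad \sigma'+W-W(c)<v-c,$$

*where $W(c)$ is the total weight of the zones to the left of $c$.*

The next lemma compares the weight released by a server with the budget it has left on leaving its cell.

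**Lemma 4.** *In a valid state, consider a team at $x$ with budget $b$. Let $c$ be the front end of its cell, and let $m$ be the weight that the team loses when one member leaves. Then*

$$b-|c-x|\le fm .$$

*Proof.* Let the team have $j$ members and strength $\sigma$.

Suppose that it is anchored. Then $m=(\lambda^{j-1}-\lambda^j)b=\lambda^jb/f$. By (I1) and (I3), $|c-x|>\sigma$. Hence $b-|c-x|<\lambda^jb=fm$.

Suppose that it is loose. Then $m=\lambda^{j-1}b/f$. By (I2) and (1),

$$|c-x|\ge\sigma/f=(1-\lambda^j)(1-\lambda^\Delta)b .$$

Since $j\le\Delta$, we have $\lambda^\Delta\le\lambda^j$. Therefore

$$\frac{b-|c-x|}{b}\le\lambda^j+\lambda^\Delta-\lambda^{j+\Delta}\le\lambda^j(2-\lambda^\Delta)=\lambda^j\Big(1+\frac1f\Big)=\lambda^{j-1},$$

which is the claim.

Suppose that it is posted. The point $c$ lies in $(0,1)$ and outside the zone. The zone contains every point of $(0,1)$ at distance less than $z$ from $x$. Hence $b-|c-x|\le V-z=2fz=fm$. ∎

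#### One step of the game

**Lemma 5.** *Suppose that the state is valid and that the pointer $p$ is requested. Whichever robot serves, either the new robots have nonpositive budget, or there is a valid state for the resulting set of robots.*

*Proof.* Let the server belong to a team $T$ in cell $C_i$. We treat the case $i\le a$; the case $i>a$ is its mirror image. Let $m$ be the weight lost by $T$. Call $C_{i+1},\dots,C_a$ the *skipped cells*, and let $S=p-c_i\ge0$ be their total length.

By Lemma 4, the new robots have budget

$$b'\le fm-S .$$

Assume that $b'>0$. Together with (I3), this gives

$$S/f<m<|C_i|. \tag{3}$$

We make two changes to the teams.

First, the $\Delta$ new robots form an anchored team at $p$. By (1), its weight is

$$b'/f\le m-S/f .$$

Second, every anchored team in a skipped cell becomes loose. The cell $C_1$ is never skipped, either here or in the mirror case. So by (I4) these teams have at most $\Delta$ members. By (I3), their strengths sum to at most $S$. Their total weight therefore grows by at most

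$$(1/\lambda-1)S=S/f .$$

The net change in weight is at most $-m+(m-S/f)+S/f=0$. Let $J=[c_{i-1},p]$. It follows that the teams of $C_i,\dots,C_a$, together with the new team, have total weight less than $|J|$.

Next we check that all their zones lie in $J$. This is clear for the old zones. A team that has just become loose stands at $c_{h-1}$ for some $i<h\le a$, and it has strength $\sigma<|C_h|\le S$. The right end of its zone satisfies

$$c_{h-1}+\sigma/f<c_h\le p .$$

By (3), the left end satisfies

$$c_{h-1}-\sigma/f\ge c_i-S/f>c_{i-1}.$$

At most two of the teams under consideration are anchored. One is the new team at $p$. The other, if it exists, is the anchored team of $C_i$, at $c_{i-1}$. Apply Lemma 3 to $J$ with the weights of these two teams, using 0 for a missing team. Let $c$ be the resulting point.

Replace $C_i,\dots,C_a$ by the two cells $[c_{i-1},c]$ and $[c,p]$, and move the pointer to $c$. Assign each of these teams to the new cell that contains its zone or, if it is anchored, its position.

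The back ends of the new cells are $c_{i-1}$ and $p$, and every other cell keeps its back end. Thus (I1) holds. Conditions (I2) and (I3) follow from Lemma 3. An anchored team at 0 stays anchored in the first cell, and the new team has $\Delta$ members, so (I4) holds. ∎

#### Proof of the lower bounds in Theorem 1

In case (a), the initial robots form one anchored team at 0, of weight $(1-\lambda^k)V<1$. In case (b), they form $k$ posted teams, of total weight $2kz<1$. In both cases, Lemma 3 applied to $[0,1]$ gives a valid state with two cells.

The adversary now requests the pointer in every step. If a budget becomes nonpositive, the cost is at least $V$, and the remaining requests are arbitrary. Otherwise, by Lemma 5, the state is still valid after $n$ steps.

At that time there are at least $(\Delta-1)n$ active robots outside the initial teams. They lie in teams of at most $\Delta$ members, so they form at least $n/2$ teams. Such a team with budget $b$ has weight at least $(1-\lambda)b>b/3$. By (I3), the total weight is less than 1. Hence some team has $b<6/n$, and the cost exceeds $V-6/n$.

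Letting $V$ tend to $V^*$ completes the proof. ∎

## 3 Sweeps with Look-Ahead in $[0,1]$

From now on $\Delta=2$. The adversary of Section 2 chooses each request after seeing who served the previous one. We show that this dependence is essential.

**Theorem 6.** *If two robots start at a common point of $[0,1]$, then every request sequence has a sweep of cost at most $8/5$. If they start at 0, then there is a sequence of eight requests on which every sweep costs at least $25/17$.*

The lower bound is proved in Appendix C.

*Proof of the upper bound.* In this proof, "guards" means $\frac85$-guards. We use induction on the number $n$ of requests, the case $n=0$ being trivial.

By the induction hypothesis and scaling, a robot that guards $J$ can handle any sequence of at most $n$ requests in $J$ within its budget. It serves the first request, and the two resulting robots handle the others. So it suffices to serve a prefix of the sequence, possibly empty, and then to cut the segment into intervals guarded by distinct robots.

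Scale the segment to $[0,100]$, so that $V=160$. When a robot with reach $[l,r]$ serves $p\in[l,r]$, the two new robots have reach

$$[\,\max(l,\,2p-r),\ \min(r,\,2p-l)\,]. \tag{4}$$

This interval can only grow when $[l,r]$ grows. We may therefore describe each robot by a subinterval of its reach.

By symmetry, the starting point $x$ is at most 50. If $x\ge10$, both reaches contain $[-110,170]$. The two robots then guard $[0,62]$ and $[62,100]$, and we are done.

Assume that $x<10$, and put

$$A=[-150,160],\qquad P=[40,160],\qquad Q=[-33.4,160].$$

We say that a robot has type $A$, $P$ or $Q$ if its reach contains that interval. Both initial robots have type $A$, and one of them serves $p_1$. We use two consequences of (4).

- If $p_1>25$, the three active robots then have types $A,P,P$.
- If a robot of type $A$ serves a request in $(60,63.3)$, the two new robots have type $Q$.

We follow the first row of Table 2 that applies. Thus $p_1>25$ in rows 2–7, and $60<p_2<63.3$ in rows 5–7. If the sequence has fewer than three requests, we give the missing ones arbitrary values and omit their moves. In each row, $B$ is contained in the reach of the two robots created last, by (4).

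| Row | Condition | Servers | $B$ | Cut points | Guards, left to right |
|---|---|---|---|---|---|
| 1 | $p_1\le25$ | $A$ serves $p_1$ | $[-110,150]$ | 55, 77 | $B,B,A$ |
| 2 | $p_2\le25$ | $A$ serves $p_2$ | $[-110,150]$ | 55, 77 | $B,B,P$ |
| 3 | $25<p_2\le60$ | $A$ serves $p_2$ | $[-40,160]$ | 25, 63, 77 | $B,B,P,P$ |
| 4 | $p_2\ge63.3$ | $P$ serves $p_2$ | $[40,86.6]$ | 61.5, 71, 77 | $A,B,B,P$ |
| 5 | $p_3\le25$ | $P$ serves $p_2$, $A$ serves $p_3$ | $[-110,150]$ | 55, 77 | $B,B,P$ |
| 6 | $25<p_3\le70$ | $A$ serves $p_2$, $Q$ serves $p_3$ | $[-20,83.4]$ | 12, 32, 63, 77 | $B,B,Q,P,P$ |
| 7 | $p_3>70$ | $A$ serves $p_2$, $P$ serves $p_3$ | $[40,100]$ | 20.8, 54.6, 63, 77 | $Q,Q,B,B,P$ |

*Table 2: The look-ahead algorithm on $[0,100]$.*

In every row, the listed guards are distinct active robots. Each of them guards its interval, as Appendix B verifies. This completes the induction. ∎

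Look-ahead is used only in rows 5–7, where the server of $p_2$ depends on $p_3$.

## 4 FTP in Crowns and Cones

### 4.1 Upper Bounds

We insert the segment bounds into the constructions behind [3, Proposition 8], [5, Lemma 5] and [1, Lemma 3]. Let $g$ be a cost that two robots can guarantee from any common point of a unit segment. We may take $g=\phi$ online, by Subsection 2.1, and $g=8/5$ with look-ahead. A single robot can guarantee $1+g$ by moving to the first request.

Two points with polar coordinates $(\rho,\theta)$ and $(\rho',\theta')$, where $\rho,\rho'\le R$, are at distance at most

$$R\,|\theta-\theta'|+|\rho-\rho'|. \tag{5}$$

**Cones.** Order the robots by radius, and wake the first one from the apex. Treat the angles of the others as requests in $[0,\Theta]$. The radius never decreases along a branch. So by (5), the makespan is at most $1+g\Theta$.

**Crowns with two robots at an outer corner.** Order the robots by angle, measured from the starting side, and treat their radii as requests. By (5), one robot at a corner of the region $[R-w',R]\times[0,\Theta]$ wakes that region in time $R\Theta+(1+g)w'$. Put

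$$\alpha=\frac{1+g}{2g+1+\Theta},\qquad F(\Theta)=(1+g)\alpha=\frac{(1+g)^2}{2g+1+\Theta}.$$

The first robot takes the radii in $[1-\alpha w,1]$ and finishes by time $\Theta+F(\Theta)w$. The second robot moves inward by $\alpha w$ and takes the remaining radii. It finishes by time

$$\alpha w+(1-\alpha w)\Theta+(1+g)(1-\alpha)w=\Theta+F(\Theta)w .$$

**Crowns with one robot at an inner corner.** Let $\gamma$ be the smallest angle of a sleeping robot. As in [1], the active robot follows the inner arc to angle $\gamma$. It then moves outward, wakes that robot on the way, and both continue to the outer arc. By the previous case, the makespan is at most

$$(1-w)\gamma+w+(\Theta-\gamma)+F(\Theta-\gamma)w\le\Theta+\big(1+F(\Theta)\big)w .$$

The inequality holds because $|F'|\le1$ on $[0,\infty)$.

For $g=\phi$, these strategies are online sweeps and $F(\Theta)=\phi^4/(\phi^3+\Theta)$. They give exactly the previous bounds in Table 1. For $g=8/5$ we get $F(\Theta)=6.76/(4.2+\Theta)$. This is smaller for every $\Theta\ge0$, since $6.76<\phi^4$ and $6.76\,\phi^3<4.2\,\phi^4$.

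**Theorem 7.** *In $(\mathbb R^2,\ell_2)$, sweeps with look-ahead wake*

- *a cone of angle $\Theta$, from one robot at its apex, in time at most $1+\frac85\Theta$;*
- *a crown of angle $\Theta$ and width $w$, from two robots at an outer corner, in time at most $\Theta+\frac{6.76}{4.2+\Theta}w$;*
- *the same crown, from one robot at an inner corner, in time at most $\Theta+\big(1+\frac{6.76}{4.2+\Theta}\big)w$.*

### 4.2 Lower Bounds for Online Sweeps

In each case below, the adversary fixes increasing values of the ordering coordinate in advance. An online sweep of the region then induces an online sweep of a segment, to which Theorem 1(a) applies.

**Crowns.** Let $k$ robots start at a corner. Put the $i$-th sleeping robot at angle $i\Theta/(n+1)$, and choose its radius as a request in $[1-w,1]$. Every edge is at least as long as the difference of the radii of its ends. So the worst-case makespan is at least $w/(1-\phi^{-k})$.

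**Cones.** Let $0<\Theta\le\pi$, and let the cone be symmetric about the horizontal axis. Fix $0<\eta<1$ and increasing radii in $[1-\eta,1]$. Put $h=(1-\eta)\sin(\Theta/2)$. At each of these radii, the cone contains a point of every height in $[-h,h]$.

Put the first sleeping robot at height $-h$. Reaching it takes time at least $1-\eta$. Choose the heights of the other robots as requests in $[-h,h]$, with $k=2$. The worst-case makespan is then at least $1-\eta+2\phi h$. Now let $\eta\to0$.

**Rectangles in $\ell_1$.** Let $k$ robots start at the corner $(0,0)$ of $[0,L]\times[0,w]$, and order the sleeping robots by abscissa. The length of a branch is its last abscissa plus its vertical travel. So Subsection 2.1 gives makespan at most $L+w/(1-\phi^{-k})$. Choosing all abscissas arbitrarily close to $L$ gives the matching lower bound.

**Theorem 8.** *Every deterministic online sweep has worst-case makespan*

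- *at least $w/(1-\phi^{-k})$ in a Euclidean crown of positive angle and width $w$, from $k$ robots at a corner;*
- *at least $1+2\phi\sin(\Theta/2)$ in a Euclidean cone of angle $0<\Theta\le\pi$, from one robot at the apex.*

*In an axis-parallel $L\times w$ rectangle in $(\mathbb R^2,\ell_1)$ with $L>0$, from $k$ robots at a corner, the optimal worst-case makespan of an online sweep along the side $L$ is exactly $L+w/(1-\phi^{-k})$.*

In particular, for cones with $0<\Theta\le1/2$ we have $2\phi\sin(\Theta/2)>\frac85\Theta$. So no online sweep matches Theorem 7 on such cones.

Lemma 1 of [1] prints the time $\Theta+\phi w$ for one robot at a corner of a crown, but it is applied there with the coefficient $1+\phi$. Theorem 8 shows that $1+\phi$ is the smallest coefficient that online sweeps can achieve for all angles.

## Appendix

### A: Proof of Lemma 3

Let $K$ be the set of points of $[u,v]$ that lie in no zone. It is compact and contains $u$ and $v$. Every zone lies entirely on one side of each point of $K$. For $t\in K$, put

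$$H(t)=t-u-W(t).$$

Two points of $K$ that are closer than the length of the shortest zone have no zone between them. Thus $W(t)$ is locally constant on $K$, and $H$ is continuous on $K$.

Choose $y$ with $\sigma<y<v-u-W-\sigma'$. Then $H(u)=0<y<H(v)$. Let $c$ be the least point of $K$ with $H(c)\ge y$, and let $c'=\sup\big(K\cap[u,c)\big)\in K$.

Suppose that $c'<c$. Then $(c',c)$ is covered by zones contained in it, and their total weight is at least $c-c'$. This gives $H(c')\ge H(c)\ge y$, contrary to the choice of $c$.

Hence $c$ is a limit from the left of points of $K$ at which $H<y$. By continuity $H(c)=y$, and in particular $u<c<v$. Finally,

$$c-u-W(c)=y>\sigma,\qquad v-c-\big(W-W(c)\big)=v-u-W-y>\sigma'. \qquad ∎$$

### B: Checking the Guards in Section 3

For each interval used in Section 3, the table gives the reach required by (2) with $g=8/5$. In every line, it is contained in the available reach.

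| Interval | Required reach | Used in | Available reach |
|---|---|---|---|
| $[0,62]$ | $[-99.2,\ 161.2]$ | case $x\ge10$ | $[-110,170]$ |
| $[62,100]$ | $[1.2,\ 160.8]$ | case $x\ge10$ | $[-110,170]$ |
| $[77,100]$ | $[40.2,\ 136.8]$ | rows 1–7 | $[40,160]$ |
| $[0,55]$ | $[-88,\ 143]$ | rows 1, 2, 5 | $[-110,150]$ |
| $[55,77]$ | $[19.8,\ 112.2]$ | rows 1, 2, 5 | $[-110,150]$ |
| $[63,77]$ | $[40.6,\ 99.4]$ | rows 3, 6, 7 | $[40,100]$ |
| $[0,25]$ | $[-40,\ 65]$ | row 3 | $[-40,160]$ |
| $[25,63]$ | $[-35.8,\ 123.8]$ | row 3 | $[-40,160]$ |
| $[0,61.5]$ | $[-98.4,\ 159.9]$ | row 4 | $[-150,160]$ |
| $[61.5,71]$ | $[46.3,\ 86.2]$ | row 4 | $[40,86.6]$ |
| $[71,77]$ | $[61.4,\ 86.6]$ | row 4 | $[40,86.6]$ |
| $[0,12]$ | $[-19.2,\ 31.2]$ | row 6 | $[-20,83.4]$ |
| $[12,32]$ | $[-20,\ 64]$ | row 6 | $[-20,83.4]$ |
| $[32,63]$ | $[-17.6,\ 112.6]$ | row 6 | $[-33.4,160]$ |
| $[0,20.8]$ | $[-33.28,\ 54.08]$ | row 7 | $[-33.4,160]$ |
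| $[20.8,54.6]$ | $[-33.28,\ 108.68]$ | row 7 | $[-33.4,160]$ |
| $[54.6,63]$ | $[41.16,\ 76.44]$ | row 7 | $[40,100]$ |

### C: The Lower Bound in Theorem 6

Scale the segment to $[0,17]$. Two robots start at 0, and the requests are

$$17,\ 11,\ 13,\ 17,\ 0,\ 3,\ 5,\ 9 .$$

Suppose that some sweep costs less than 25, and take $V=25$. Then every request lies in the interior of the reach of its server. By (4), the reach of a robot contains the reaches of all its descendants.

After the first request there is one robot $X$ with reach $[-25,25]$, and there are two robots with reach $[9,25]$. So the last four requests must be served by $X$ or its descendants. Below, 17 refers to the fourth request.

Suppose that $X$ serves none of 11, 13 and 17. Serving 11 then creates the reach $[9,13]$. So 13 needs the second robot with reach $[9,25]$, and this creates the reach $[9,17]$. Now nobody can serve 17.

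If $X$ serves 13 or 17, its descendants have reach inside $[1,25]$, and nobody can serve 0. Hence $X$ serves 11, which creates two robots with reach $[-3,25]$.

For the same reason, one of these two robots must stay unused until it serves 0. This creates the reach $[-3,3]$, which is of no use for 3, 5 or 9. So these three requests fall to the other robot, $Y$, and its descendants. There are three cases.

- **$Y$ serves 17.** Its descendants have reach inside $[9,25]$, and nobody can serve 3.
- **$Y$ serves neither 13 nor 17.** Then it serves 3. This creates the reach $[-3,9]$, and nobody can serve 9.
- **$Y$ serves 13.** This creates two robots with reach $[1,25]$. One of them must serve 3, which creates the reach $[1,5]$. The other must then serve 5, which creates the reach $[1,9]$. Again nobody can serve 9.

Every case gives a contradiction. Hence every sweep costs at least 25, which is $25/17$ on the unit segment. ∎
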